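\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,mathtools,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MTP}{\mathrm{MTP}_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Star}{Star}

\begin{document}
\title{The Range of \(\mathrm{MTP}_2\) Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For an \(\MTP\) random vector \(X\in\{0,1\}^n\), let \(C_{ij}\) be the expected covariance of \(X_i\) and \(X_j\) given all other coordinates, and let \(C_{ii}=0\). We ask which matrices arise in this way. Every such matrix has operator norm at most \(1/4\). Conversely, we prove that every symmetric matrix with nonnegative entries, zero diagonal, and operator norm at most
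\[
\kappa=\tfrac14\max_{T>0}\sqrt T\,e^{-T/2}\,\E\sech(\sqrt T Z)=0.1168\ldots,
\qquad Z\sim N(0,1),
\]
arises from a ferromagnetic Ising model. Both constants are the best possible among constants independent of \(n\). As an application, we show that the optimal bound in Smirnov's MaxCut inequality is, up to absolute factors, the value of a star packing problem.
\end{abstract}

\maketitle

\section{Main results}\label{intro}

Let \(X\in\{0,1\}^n\) have law \(\mu\). We assume that \(\mu\) is multivariate totally positive of order two (\(\MTP\)), that is,
\[
\mu(x\wedge y)\,\mu(x\vee y)\ge\mu(x)\,\mu(y)
\qquad(x,y\in\{0,1\}^n).
\]
Following Smirnov~\cite{Smirnov}, define the matrix \(C=C(X)\) by
\[
C_{ii}=0,\qquad
C_{ij}=\E\left|\Cov\left(X_i,X_j\mid X_{[n]\setminus\{i,j\}}\right)\right|
\quad(i\ne j).
\]
The conditional covariances of an \(\MTP\) law are nonnegative. The absolute value makes \(C\) invariant under flips \(X_i\mapsto1-X_i\), so our results on \(C\) also cover signed \(\MTP\) laws. Smirnov proved that
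\begin{equation}\label{maxcut}
\sum_{i<j}w_{ij}C_{ij}\le2\operatorname{MaxCut}(w)-\sum_{i<j}w_{ij}
\end{equation}
for all weights \(w_{ij}\ge0\). This is a necessary condition on \(C\). We study the inverse problem: \emph{which matrices are of the form \(C(X)\)?}
\smallskip

Call a matrix \emph{admissible} if it is symmetric, has nonnegative entries, and has zero diagonal. Write \(\|\cdot\|\) for the operator norm. An admissible matrix \(J\) defines the ferromagnetic \emph{Ising law}
\[
\mu_J(x)\propto\exp\Bigl(\sum_{i<j}J_{ij}\sigma_i\sigma_j\Bigr),
\qquad \sigma_i=2x_i-1,
\]
which is \(\MTP\). The \emph{star matrix} \(S_d\) is indexed by \(\{0,\dots,d\}\). Its entries in positions \((0,j)\) and \((j,0)\), \(j\ge1\), equal \(1/\sqrt d\), and its other entries vanish. Thus \(\|S_d\|=1\). Finally, for a standard Gaussian \(Z\), set:
\begin{equation}\label{kappa}
M(T)=e^{-T/2}\,\E\sech(\sqrt T Z),
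\qquad
\kappa=\frac14\max_{T>0}\sqrt T\,M(T)=0.1168\ldots
\end{equation}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If \(X\in\{0,1\}^n\) has an \(\MTP\) law, then \(\|C(X)\|\le1/4\).
\item[(b)] Every admissible matrix \(A\) with \(\|A\|\le\kappa\) equals \(C(X)\) for some \(X\sim\mu_J\), where \(J\) is admissible and has the same support as \(A\).
\item[(c)] Equality holds in \textup{(a)} for two copies of one fair bit. If \(\rho>\kappa\) and \(d\) is large enough, then \(\rho S_d\) is not the matrix \(C\) of any binary \(\MTP\) law.
\end{enumerate}
\end{theorem}

Thus, up to a factor \(1/(4\kappa)<2.15\), the operator norm is the only constraint on \(C\). Below the threshold \(\kappa\), all \(\binom n2\) entries can be prescribed exactly, and pair interactions suffice.
\smallskip

The proof of \eqref{maxcut} passes through a second matrix. Let \(p_{11},p_{10},p_{01},p_{00}\) be the conditional law of \((X_i,X_j)\) given the other coordinates, and set:
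\[
L_{ii}=0,\qquad
L_{ij}=2\,\E\bigl[\sqrt{p_{11}p_{00}}-\sqrt{p_{10}p_{01}}\bigr]\quad(i\ne j).
\]
By \cite[\S\,2]{Smirnov}, \(-L_{ij}\) is the correlation of the Pauli observables \(Y_i,Y_j\) in the state \(\sqrt\mu\). The inverse problem for these quantum correlations has an answer of the same shape.

\begin{theorem}\label{thm:quantum}
Theorem~\ref{thm:main} holds for \(L\) in place of \(C\), with \(1/4\) replaced by \(1\) and \(\kappa\) replaced by \(e^{-1/2}\).
\end{theorem}

Part (a) is a short consequence of Smirnov's argument, and the main work lies in (b). We show that, for a suitable \(\theta\), every Ising law with \(\|J\|=\theta\) has \(\|C\|\ge\kappa\). Brouwer's theorem then gives (b). To bound \(\|C\|\) from below, we estimate \(C_{ij}/J_{ij}\) in terms of the weight of the cycles meeting \(\{i,j\}\). We then average over edges using the Perron vector of \(J\). An identity for random maps controls the average, and the worst case turns out to be a large star. The proof uses two numerical evaluations of one-dimensional integrals, recorded in \eqref{numerics}. In \S\,\ref{packing}, we apply Theorem~\ref{thm:main} to find the order of the best bound in \eqref{maxcut} for every \(w\).
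\smallskip

The closest earlier result known to us is Gaussian. A nondegenerate Gaussian law is \(\MTP\) exactly when its inverse covariance is an M-matrix~\cite{KR}. Its partial correlations can therefore form any admissible matrix of norm less than one, and no other matrix. In the binary case, Theorem~\ref{thm:main} shows that the necessary and sufficient radii differ. Conditional independence under \(\MTP\), which governs the zeros of \(C\), is studied in~\cite{Fallat}. Operator norm bounds for covariances conditioned on noisy observations appear in~\cite{EM}. The function \(M\) is the minimum mean-square error of a fair sign observed in Gaussian noise~\cite{GSV}.

\section{Cycles of a random map}\label{cycles}

A \emph{cycle} is a sequence \(c=(i_1,\dots,i_m)\) of \(m\ge2\) distinct vertices, taken up to rotation. An edge gives one cycle, and an unoriented polygon gives two. For a matrix \(K\), write
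\[
K^c=K_{i_1i_2}K_{i_2i_3}\cdots K_{i_mi_1}.
\]

In this section, \(K\) is an irreducible admissible matrix with \(\|K\|=1\), and \(u\) is its positive unit eigenvector. Set:
\[
P_{ij}=K_{ij}u_j/u_i,\qquad \pi_{ij}=u_iK_{ij}u_j=u_i^2P_{ij}.
\]
Then \(P\) is stochastic, \(P^c=K^c\), and \(\pi\) is a symmetric probability measure on ordered pairs. We write \(\E_\pi\) for the average over \((i,j)\sim\pi\). To a pair \((i,j)\), attach the numbers
\[
p=P_{ij},\qquad q=P_{ji},\qquad
s=\sum_{k\ne j}K_{ik}^2,\qquad
r=s^2-\sum_{k\ne j}K_{ik}^4 .
\]
Define \(s',r'\) by exchanging \(i\) and \(j\). Let \(\ell\) be the sum of \(K^c\) over the cycles of length at least three that meet \(\{i,j\}\). The total weight of all cycles meeting \(\{i,j\}\) is then \(pq+s+s'+\ell\). Set:
\begin{equation}\label{U}
U=1-\E_\pi[pq+s+s'+\ell].
\end{equation}

\begin{lemma}\label{map}
We have \(U\ge0\) and
\[
U\ge\E_\pi\bigl[s(1-q)-K_{ij}(K^2)_{ij}\bigr].
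\]
\end{lemma}

\begin{proof}
As in Wilson's cycle popping~\cite{Wilson}, let each vertex \(k\) independently choose a successor \(\phi(k)\) with law \(P_{k\,\cdot}\). Then \(K^c\) is the probability that \(c\) is a cycle of \(\phi\). Write \(i\to j\) if \(\phi^m(i)=j\) for some \(m\ge1\). Call \(i,j\) \emph{unrelated} if neither \(i\to j\) nor \(j\to i\). The number of cycles of \(\phi\) meeting \(\{i,j\}\) is
\[
\mathbf 1\{i\to i\}+\mathbf 1\{j\to j\}-\mathbf 1\{i\to j,\ j\to i\}.
\]
For \(j\ne i\), the event \(j\to i\) is independent of \(\phi(i)\). Hence \(\PP(i\to i)=\sum_jP_{ij}\PP(j\to i)\), and so
\[
\E_\pi\PP(i\to i)=\E_\pi\PP(j\to i),\qquad
\E_\pi\PP(j\to j)=\E_\pi\PP(i\to j).
\]
Inclusion and exclusion now give:
\begin{equation}\label{unrelated}
U=\E_\pi\PP(i,j\text{ are unrelated})\ge0.
\end{equation}

For the second claim, expand:
\[
\E_\pi[s(1-q)]=\sum_{i,j}\ \sum_{l\ne i,\ m\ne j}\pi_{ij}P_{jl}P_{im}P_{mi}.
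\]
Since \(\pi_{ij}P_{im}=\pi_{im}P_{ij}\), the terms with \(l=m\) add up to \(\E_\pi[K_{ij}(K^2)_{ij}]\). In every other nonzero term, \(i,j,l,m\) are distinct. Fix such a term. Let \(\mathcal E\) be the event that the orbit of \(l\) reaches \(j\) without first visiting \(i\) or \(m\). This event is independent of \(\phi(i),\phi(j),\phi(m)\). Consider two contributions to \eqref{unrelated}, both with \(\phi(i)=m\) and \(\phi(m)=i\):
\begin{itemize}
\item the pair \((i,j)\), when \(\phi(j)=l\) and \(\mathcal E\) holds;
\item the pair \((j,l)\), when \(\phi(j)=i\) and \(\mathcal E\) fails.
\end{itemize}
In each case the pair is unrelated. As \(\pi_{jl}P_{ji}=\pi_{ij}P_{jl}\), the two weights add up to our term. The first vertex of the pair lies on a cycle of \(\phi\) in the first case and not in the second. In either case, the ordered pair and \(\phi\) determine \(i,j,l,m\). Thus nothing is counted twice.
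\end{proof}

\begin{lemma}\label{budget}
We have
\[
6U+\E_\pi\bigl[4pq+\ell+\max\{r,r'\}\bigr]\ge1.
\]
\end{lemma}

\begin{proof}
By \eqref{U}, we must show:
\begin{equation}\label{goal}
\E_\pi\bigl[s+s'-\max\{r,r'\}\bigr]\le5U+3\,\E_\pi[pq].
\end{equation}
For fixed \(i\),
\[
\sum_jP_{ij}\,r
=\sum_{k\ne l}K_{ik}^2K_{il}^2(1-P_{ik}-P_{il})
=\sum_jP_{ij}\,(q-2pq)s.
\]
Also, \(\min\{r,r'\}\le ss'\). Hence the left side of \eqref{goal} is at most
\[
\E_\pi\bigl[2s(1-q)+2pq(s+s')+ss'\bigr].
\]
Put \(x=K_{ij}=\sqrt{pq}\) and \(y=(K^2)_{ij}\). By Lemma~\ref{map} and the symmetry of \(\pi\), it suffices to prove, for each pair, that
\begin{equation}\label{pointwise}
5xy+2x^2(s+s')+ss'\le3x^2+\tfrac32\bigl(s(1-q)+s'(1-p)\bigr).
\end{equation}

Observe that
\[
0\le(P^2)_{ij}\le\sum_{k\ne j}P_{ik}(1-P_{ki})=1-p-s.
\]
We can therefore write \(s=(1-p)\xi\) and \(s'=(1-q)\eta\) with \(\xi,\eta\in[0,1]\). By symmetry, assume \(\xi\ge\eta\). Put \(N=\sqrt{(1-p)(1-q)}\). Cauchy--Schwarz gives \(y^2\le ss'\), and we also have \(y^2=(P^2)_{ij}(P^2)_{ji}\). Thus:
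\[
y\le Nm,\qquad m=\sqrt{\min\{\xi\eta,(1-\xi)(1-\eta)\}}.
\]
Moreover, \(s+s'\le\xi+N^2\eta\) and \(xN\le1/4\). With \(D=3-2\xi\), inequality \eqref{pointwise} follows from
\[
(5m+\eta/2)\,xN\le Dx^2+\tfrac12(3\xi+D\eta)N^2.
\]
By the arithmetic--geometric mean inequality, it is enough to check that
\begin{equation}\label{disc}
(5m+\eta/2)^2\le6D\xi+2D^2\eta.
\end{equation}

Suppose \(\xi\le1/2\). The left side of \eqref{disc} is at most \(\frac{121}4\xi\eta\le16\sqrt{\xi\eta}\). The right side is at least \(8(\xi+\eta)\), so \eqref{disc} holds.

Suppose \(\xi\ge1/2\), and put \(z=\sqrt{1-\xi}\). Averaging the two bounds on \(m^2\) with weights \(1-\xi\) and \(\xi\) gives \(m^2\le\xi(1-\xi)\). Hence:
\[
24m^2\le6D\xi,\qquad
m^2+5m\eta+\frac{\eta^2}4\le\eta\Bigl(\frac54-z^2+5z\Bigr)\le\eta(2+8z^2)\le2D^2\eta.
\]
Here we used \(9z^2-5z+3/4>0\) and \(D=1+2z^2\). The sum of these two estimates is \eqref{disc}.
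\end{proof}

\section{Sums of random signs}\label{signs}

Let \(\Lambda\) have density \(\frac12\sech(\pi\lambda/2)\) on \(\mathbb R\). Then \(\E\cos(\Lambda x)=\sech x\) and \(\E\Lambda^2=1\). Set:
\[
F(T)=\E\sech(\sqrt TZ)=\E e^{-T\Lambda^2/2},
\qquad
h(T)=\frac T2+\log F(T).
\]
Thus \(M(T)=e^{-T+h(T)}\). We shall use the values
\begin{equation}\label{numerics}
0.796<F(0.68)<0.797,\qquad -F'(0.68)>0.195.
\end{equation}
For these two integrals over \(\lambda\), the trapezoidal rule with step \(1/2\) gives \(0.79617\) and \(0.19528\). By Poisson summation, its error is less than \(10^{-4}\).

\begin{lemma}\label{h}
The function \(h(T)/T\) is increasing and \(h(T)/T^2\) is decreasing. For \(0<T\le0.68\),
\[
0.24\,T^2\le h(T)\le T/6.
\]
The maximum in \eqref{kappa} is attained at some \(\Theta\le0.68\).
\end{lemma}

\begin{proof}
The density of \(\Lambda^2/2\) is proportional to
\[
y^{-1/2}\sech\bigl(\pi\sqrt{y/2}\bigr)=y^{-1/2}\prod_{k\ge1}\Bigl(1+\frac{2y}{(2k-1)^2}\Bigr)^{-1},
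\]
which is completely monotone. A law on \((0,\infty)\) with a completely monotone density is infinitely divisible~\cite{Steutel}. The L\'evy--Khintchine formula and \(h'(0)=0\) give
\[
h(T)=\int_0^\infty(e^{-Ty}-1+Ty)\,\nu(dy)
\]
for a positive measure \(\nu\). Both monotonicity claims hold for the integrand, hence for \(h\). The bounds on \(h\) now follow from \eqref{numerics}.

The derivative of \(\sqrt TM(T)\) has the sign of \(1-T+2TF'/F\). The quantity \(-2TF'/F\) is the second moment of the density proportional to
\[
e^{-y^2/2}\sech\bigl(\pi y/(2\sqrt T)\bigr),\qquad y>0.
\]
These densities increase with \(T\) in the likelihood ratio order, so \(1-T+2TF'/F\) is decreasing. By \eqref{numerics}, it is negative at \(T=0.68\).
\end{proof}

From now on, \(\Theta\) is this maximizer, and \(\eps_k\) denote independent fair signs. The next lemma is proved by Lindeberg replacement.

\begin{lemma}\label{rademacher}
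Let \(x_1,\dots,x_d\ge0\), \(T=\sum x_k^2\), and \(S=\sum x_k^4\). If \(T\le\Theta\), then:
\[
\frac{\E\sech\bigl(\sum x_k\eps_k\bigr)}{\prod\cosh x_k}
\ge\exp\Bigl(-T+h(\Theta)\,\frac{T^2-S}{\Theta^2}\Bigr).
\]
\end{lemma}

\begin{proof}
We first check that
\begin{equation}\label{cos}
\bigl|e^{-z}-\cos\sqrt{2z}\bigr|\le\tfrac25z(1-e^{-z})\qquad(z\ge0).
\end{equation}
For \(z\ge15/4\), the right side exceeds \(1+e^{-z}\). For \(z\le15/4\),
\[
e^{-z}-\tfrac25z(1-e^{-z})\le1-z+\frac{z^2}8\le1-z+\frac{z^2}6-\frac{z^3}{90}\le\cos\sqrt{2z}\le e^{-z},
\]
because the leftmost function has second derivative \(\frac15(1+2z)e^{-z}\le\frac14\).

We may assume \(d\ge1\) and \(x_1\ge\dots\ge x_d>0\). Put \(v_k=\sum_{l>k}x_l^2\). Telescoping and \eqref{cos} give:
\begin{align*}
e^{-\lambda^2T/2}-\prod_k\cos\lambda x_k
&\le\sum_k\bigl|e^{-\lambda^2x_k^2/2}-\cos\lambda x_k\bigr|\,e^{-\lambda^2v_k/2}\\
&\le\frac{\lambda^2}5\sum_kx_k^4\,\frac{e^{-\lambda^2v_k/2}-e^{-\lambda^2v_{k-1}/2}}{v_{k-1}-v_k}
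\le\frac{\lambda^2S}{5T}\bigl(1-e^{-\lambda^2T/2}\bigr).
\end{align*}
The last step is Chebyshev's sum inequality with weights \(x_k^2\): the numbers \(x_k^2\) decrease, while the difference quotients increase. Let \(g=\E\sech(\sum x_k\eps_k)\) and \(\tau=S/T^2\le1\). Averaging over \(\lambda=\Lambda\), we obtain:
\begin{equation}\label{mix}
g\ge(1-\tau)F+\tau F_1\ge F^{1-\tau}F_1^\tau,
\qquad
F_1=F-\frac T5(1+2F'),
\end{equation}
provided \(F_1>0\). Here and below, all functions are evaluated at \(T\).

By Lemma~\ref{h}, \(Th'\le2h\) and \(0.24T^2\le h\le T/6\). Since \(T\le0.68\),
\begin{align*}
e^{T/2}F_1
&=e^h\Bigl(1+\frac T5-\frac25Th'\Bigr)-\frac T5e^{T/2}\\
&\ge1+\frac h5(1+T-4h)-\frac T5\bigl(e^{T/2}-1\bigr)\\
&\ge1+T^2(0.048+0.016T)-T^2(0.1+0.03T)\\
&\ge1-0.062T^2\ge e^{-0.065T^2}.
\end{align*}
So \(F_1>0\), and \eqref{mix} gives
\[
\log g\ge-T/2+(1-\tau)h(T)-0.065S.
\]
On the other hand, \(\log\cosh x\le x^2/2-x^4/12+x^6/45\) gives
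\[
\sum_k\log\cosh x_k\le T/2-0.068S.
\]
Subtract, and use \(h(T)/T^2\ge h(\Theta)/\Theta^2\).
\end{proof}

\section{From cycles to covariances}\label{ising}

Write \(C(J)\) and \(L(J)\) for the matrices of the law \(\mu_J\). Fix distinct \(i,j\), and let \(V=[n]\setminus\{i,j\}\). Let \(\langle\cdot\rangle\) be expectation for the Ising law on \(V\) obtained by deleting \(i\) and \(j\) from \(J\). Set:
\[
t=\tanh J_{ij},\qquad a=\sum_{k\in V}J_{ik}\sigma_k,\qquad b=\sum_{k\in V}J_{jk}\sigma_k,
\]
\[
W=\cosh a\cosh b+t\sinh a\sinh b.
\]
Under \(\mu_J\), the conditional law of \((\sigma_i,\sigma_j)\) given \(\sigma_V\) is
\[
\frac{\exp(J_{ij}\sigma_i\sigma_j+a\sigma_i+b\sigma_j)}{4W\cosh J_{ij}},
\]
and the law of \(\sigma_V\) has density \(W/\langle W\rangle\) relative to \(\langle\cdot\rangle\). The conditional covariance of \(X_i,X_j\) is \(p_{11}p_{00}-p_{10}p_{01}=t/(4W^2)\). Similarly, \(\sqrt{p_{11}p_{00}}-\sqrt{p_{10}p_{01}}=t/(2W)\). Therefore:
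\begin{equation}\label{formula}
4C_{ij}=t\,\frac{\langle1/W\rangle}{\langle W\rangle},
\qquad
L_{ij}=\frac t{\langle W\rangle}.
\end{equation}
Let \(R\) be the sum of \(J^c\) over all cycles meeting \(\{i,j\}\), except the cycle \((i,j)\). Let \(T=\sum_{k\in V}J_{ik}^2\), which is part of this sum.

\begin{lemma}\label{upper}
We have
\[
\langle W\rangle\le e^{(R-T)/2}\prod_{k\in V}\cosh J_{ik}\le e^{R/2}.
\]
\end{lemma}

\begin{proof}
For \(I\subset[n]\), let \(\Xi(I)\) be the sum of \(\prod_{e\in H}\tanh J_e\) over the graphs \(H\) on \(I\) with all degrees even. The high-temperature expansion gives:
\[
\langle W\rangle=\frac{\Xi([n])}{\Xi(V)}\prod_{k\in V}\cosh J_{ik}\cosh J_{jk}.
\]
Every even graph on \([n]\) is an edge-disjoint union of polygons meeting \(\{i,j\}\) and an even graph on \(V\). Hence \(\Xi([n])/\Xi(V)\le\prod(1+J^c)\), where the product is over unoriented polygons meeting \(\{i,j\}\). Each polygon is counted twice in \(R\). Now use \(1+x\le e^x\) and \(\cosh x\le e^{x^2/2}\).
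\end{proof}

The next lemma compares the neighbors of \(i\) with independent signs.

\begin{lemma}\label{lower}
We have
\[
\langle1/W\rangle\ge g\,e^{-(R-T)/2},
\qquad
g=\E\sech\Bigl(\sum_{k\in V}J_{ik}\eps_k\Bigr).
\]
\end{lemma}

\begin{proof}
We use the Edwards--Sokal coupling; see~\cite{Grimmett}. It gives a random partition of \(V\) into clusters. Given the partition, the spins are constant on each cluster \(B\), and the cluster spins \(\eps_B\) are independent fair signs. Given the clusters meeting a fixed set, the other vertices are partitioned as in the model restricted to them. Write \(k\leftrightarrow l\) if \(k,l\) share a cluster.
\smallskip

First fix the partition. Then \(a=\sum a_B\eps_B\) and \(b=\sum b_B\eps_B\), where \(a_B=\sum_{k\in B}J_{ik}\) and \(b_B=\sum_{k\in B}J_{jk}\). Let \(\E_\eps\) be expectation over the signs, and let \(\widetilde\E\) be its tilt by \(\sech a\). For real \(x\), consider
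\[
f_x(y)=\frac{\sech(x+y)+\sech(x-y)}2=\frac{\cosh x\cosh y}{\cosh^2x+\sinh^2y}.
\]
Differentiation shows that \(|(\log f_x)'(y)|\le|\tanh y|\). Since \(f_x\) is even, for \(\alpha,\beta\ge0\) we get
\[
\left|\log\frac{f_x(\alpha+\beta)}{f_x(\alpha-\beta)}\right|\le\log\frac{\cosh(\alpha+\beta)}{\cosh(\alpha-\beta)},
\]
or equivalently,
\begin{equation}\label{two}
\frac{|f_x(\alpha+\beta)-f_x(\alpha-\beta)|}{f_x(\alpha+\beta)+f_x(\alpha-\beta)}\le\tanh\alpha\tanh\beta.
\end{equation}
Condition on all signs but one or two, and let \(x\) be the conditioned part of \(a\). The derivative bound and \eqref{two} give, respectively,
\begin{equation}\label{tilt}
\widetilde\E[\eps_B\tanh a]\le a_B,
\qquad
\widetilde\E[\eps_B\eps_{B'}]\le a_Ba_{B'}\quad(B\ne B').
\end{equation}

Suppose we merge two independent signs with coefficients \(\alpha,\beta\) into one sign. By \eqref{two}, the expected \(\sech\) of the sum is multiplied by at least \(1-\tanh\alpha\tanh\beta\). This factor is at least \(e^{-\alpha\beta}\), since Cauchy--Schwarz gives
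\[
\sum_{m\ge1}\frac{(\tanh\alpha\tanh\beta)^m}m\le2\sqrt{\log\cosh\alpha\,\log\cosh\beta}\le\alpha\beta.
\]
The merge increases the sum of squared coefficients by \(2\alpha\beta\). Building the clusters from single vertices, we find:
\begin{equation}\label{merge}
\E_\eps\sech a\ge g\exp\Bigl(-\frac12\Bigl(\sum_Ba_B^2-T\Bigr)\Bigr).
\end{equation}

Hoeffding's lemma for a sign with mean \(t\tanh a\) gives
\[
W\le\cosh a\cdot\exp\bigl(tb\tanh a+b^2/2\bigr).
\]
Apply Jensen's inequality under \(\widetilde\E\), followed by \eqref{tilt} and \eqref{merge}. Since \(t\le J_{ij}\), we obtain
\[
\E_\eps[1/W]\ge g\,e^{-(Q-T)/2},
\]
where
\[
Q=\sum_Ba_B^2+\sum_Bb_B^2+2J_{ij}\sum_Ba_Bb_B+\sum_{B\ne B'}a_Bb_Ba_{B'}b_{B'}.
\]
The last sum is over ordered pairs.
\smallskip

Now average over the partition. By Jensen's inequality, it remains to show \(\E Q\le R\). Fisher's bound~\cite{Fisher} states that \(\langle\sigma_k\sigma_{k'}\rangle\) is at most the sum of \(\prod_{e\in\gamma}\tanh J_e\) over the self-avoiding paths \(\gamma\) from \(k\) to \(k'\). Thus:
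\[
\PP(k\leftrightarrow k')=\langle\sigma_k\sigma_{k'}\rangle\le\sum_{\gamma:k\to k'}J^\gamma,
\qquad J^\gamma=\prod_{e\in\gamma}J_e,
\]
where a one-vertex path has weight \(1\). Apply this bound outside the cluster of \(k\), and then outside the clusters meeting \(\gamma'\):
\begin{align*}
\PP(k\leftrightarrow k',\ l\leftrightarrow l',\ k\nleftrightarrow l)
&\le\sum_{\gamma':l\to l'}J^{\gamma'}\,\PP(k\leftrightarrow k',\text{ the cluster of \(k\) avoids }\gamma')\\
&\le\sum_{\gamma':l\to l'}\ \sum_{\substack{\gamma:k\to k'\\ \gamma\cap\gamma'=\emptyset}}J^\gamma J^{\gamma'}.
\end{align*}
Expand \(Q\) and attach the edges from \(i\) and \(j\) to these paths. The expectations of its four terms are bounded by the weights of four disjoint classes of cycles:
\begin{itemize}
\item those containing \(i\) but not \(j\);
\item those containing \(j\) but not \(i\);
\item those of length at least three in which \(i,j\) are adjacent;
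\item those containing \(i,j\) as nonadjacent vertices.
\end{itemize}
These weights add up to \(R\).
\end{proof}

\begin{lemma}\label{norm}
Let \(J\) be admissible. If \(\|J\|=\sqrt\Theta\), then \(\|C(J)\|\ge\kappa\). If \(\|J\|=1\), then \(\|L(J)\|\ge e^{-1/2}\).
\end{lemma}

\begin{proof}
Distinct components of \(J\) are independent under \(\mu_J\), so we may assume that \(J\) is irreducible. Put \(\theta=\|J\|\), and use the notation of \S\,\ref{cycles} with \(K=J/\theta\). For an admissible matrix \(A\) with the same support as \(J\), Jensen's inequality gives:
\begin{equation}\label{jensen}
\|A\|\ge u^{\top}Au=\theta\,\E_\pi\frac{A_{ij}}{J_{ij}}\ge\theta\exp\Bigl(\E_\pi\log\frac{A_{ij}}{J_{ij}}\Bigr).
\end{equation}
Since \(\tanh x\ge x/(1+x^2/3)\) for \(x\ge0\), and \(\theta\le1\),
\[
\log\frac t{J_{ij}}\ge-\frac{\theta^2pq}3,
\qquad
R\le\theta^2(s+s'+\theta\ell).
\]

Let \(\theta=1\). From \eqref{formula} and Lemmas~\ref{upper} and~\ref{map},
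\[
\E_\pi\log\frac{L_{ij}}{J_{ij}}\ge-\frac12\E_\pi[pq+s+s'+\ell]=-\frac{1-U}2\ge-\frac12.
\]
Thus \(\|L(J)\|\ge e^{-1/2}\).

Let \(\theta=\sqrt\Theta\), so that \(\theta<5/6\). Here \(T=\Theta s\le\Theta\). From \eqref{formula} and Lemmas~\ref{upper}, \ref{lower}, and~\ref{rademacher},
\[
4C_{ij}\ge t\,e^{T-R}\,\frac g{\prod_{k\in V}\cosh J_{ik}}\ge t\exp\bigl(-R+h(\Theta)\,r\bigr).
\]
Exchanging \(i\) and \(j\) gives the same bound with \(r'\). Consequently,
\begin{align*}
\E_\pi\log\frac{4C_{ij}}{J_{ij}}
&\ge-\Theta\,\E_\pi\Bigl[\frac{pq}3+s+s'+\frac56\ell\Bigr]+h(\Theta)\,\E_\pi\max\{r,r'\}\\
&=-\Theta+\frac\Theta6\bigl(6U+\E_\pi[4pq+\ell]\bigr)+h(\Theta)\,\E_\pi\max\{r,r'\}\\
&\ge-\Theta+h(\Theta).
\end{align*}
The last step uses \(U\ge0\), \(\Theta/6\ge h(\Theta)\), and Lemma~\ref{budget}. By \eqref{jensen},
\[
4\|C(J)\|\ge\sqrt\Theta\,M(\Theta)=4\kappa. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(b) and~\ref{thm:quantum}(b)]
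By \eqref{formula}, \(C_{ij}(J)=J_{ij}\beta_{ij}(J)\), where \(\beta_{ij}=\beta_{ji}\) is continuous and strictly positive on all admissible matrices. Let \(A\) be admissible with \(\|A\|\le\kappa\). Define admissible matrices by
\[
\Phi(J)_{ij}=\frac{A_{ij}}{\beta_{ij}(J)}\quad(i\ne j),
\qquad
\Psi(J)=\frac{\Phi(J)}{\max\{1,\|\Phi(J)\|/\sqrt\Theta\}}.
\]
The admissible matrices of norm at most \(\sqrt\Theta\) form a compact convex set, and \(\Psi\) maps it continuously into itself. Brouwer's theorem gives a fixed point \(J=\lambda\Phi(J)\) with \(0<\lambda\le1\). Then \(J\) and \(A\) have the same support, and
\[
C(J)=\lambda A.
\]
If \(\lambda<1\), then \(\|J\|=\sqrt\Theta\) and \(\|C(J)\|<\kappa\), contrary to Lemma~\ref{norm}. Hence \(C(J)=A\). The proof for \(L\) is the same, with radius \(1\) in place of \(\sqrt\Theta\).
\end{proof}

\section{The spectral bound and large stars}\label{stars}

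\begin{proof}[Proof of Theorems~\ref{thm:main}(a) and~\ref{thm:quantum}(a)]
Smirnov~\cite[\S\,2]{Smirnov} constructs random signs \(\zeta_1,\dots,\zeta_n\) with \(\E[\zeta_i\zeta_j]=-L_{ij}\) for \(i\ne j\), by measuring the observables \(Y_i\). Thus \(I-L\) is positive semidefinite. The entries of \(L\) are nonnegative, so its largest eigenvalue equals its norm. Hence \(\|L\|\le1\). Next,
\[
\sqrt{p_{11}p_{00}}+\sqrt{p_{10}p_{01}}\le\frac{p_{11}+p_{00}}2+\frac{p_{10}+p_{01}}2=\frac12.
\]
Factoring \(p_{11}p_{00}-p_{10}p_{01}\) as a difference of squares, we get \(0\le C_{ij}\le L_{ij}/4\). Therefore \(\|C\|\le1/4\).
\end{proof}

For part (c), we must consider all \(\MTP\) laws, including those without full support.

\begin{lemma}\label{independent}
Let \((X_0,\dots,X_d)\), \(d\ge2\), have a binary \(\MTP\) law. Suppose that \(C\), or equivalently \(L\), has the same support as \(S_d\). Then the leaves \(X_1,\dots,X_d\) are conditionally independent given \(X_0\).
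\end{lemma}

\begin{proof}
No two coordinates are almost surely equal, since otherwise some \(C_{0j}\) would vanish. The support of \(\mu\) is closed under \(\wedge\) and \(\vee\). Suppose that two of its points \(x\le y\) differ in coordinates \(j\ne k\). Choose \(z\) in the support with \(z_j\ne z_k\). Then \((z\vee x)\wedge y\) lies strictly between \(x\) and \(y\).

Fix a value of \(X_0\), and consider the corresponding slice of the support. By the previous paragraph, its least and greatest points are joined by a chain in the support that raises one leaf at a time. For distinct leaves \(j,k\), the condition \(C_{jk}=0\) says that
\[
\mu(x)\,\mu(x+e_j+e_k)=\mu(x+e_j)\,\mu(x+e_k)\qquad(x_j=x_k=0).
\]
So consecutive steps of the chain can be exchanged without leaving the support, and the slice is a subcube. The same identity shows that \(\log\mu\) is affine on this subcube.
\end{proof}

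\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Two copies of a fair bit have \(C_{12}=1/4\). Now let \(\rho>0\), and suppose that \(C(X)=\rho S_d\) is possible for infinitely many \(d\). We show that \(\rho\le\kappa\).

Let \(j\) minimize
\[
\Delta_k=\PP(X_k=1\mid X_0=1)-\PP(X_k=1\mid X_0=0)
\]
over the leaves, and put \(\Delta=\Delta_j\) and \(T_d=(d-1)\Delta^2\). Let \(v_d\) be the minimum mean-square error in estimating \(\sigma_0=2X_0-1\) from the leaves other than \(j\). By Lemma~\ref{independent}, \(4C_{0j}=\Delta v_d\). Hence \(\Delta>0\) and
\begin{equation}\label{rho}
4\rho=\sqrt{\frac d{d-1}}\,\sqrt{T_d}\;v_d.
\end{equation}

For each leaf \(k\ne j\), independently keep the sign \(2X_k-1\) with probability \(\Delta/\Delta_k\), and otherwise replace it by a fresh fair sign. The resulting signs \(\chi_k\) are independent given \(\sigma_0\), with means \(c_k+\Delta\sigma_0\) for some constants \(c_k\). Given \(\sigma_0\), the statistic
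\[
H_d=\frac1{\sqrt{d-1}}\sum_{k\ne j}(\chi_k-c_k)
\]
has mean \(\sqrt{T_d}\,\sigma_0\). Its two conditional variances are at most \(1\) and differ by at most \(4\Delta\). The estimator \(H_d/\sqrt{T_d}\) shows that \(v_d\le1/T_d\). By \eqref{rho}, \(T_d\) is bounded, and so \(\Delta\to0\).

Pass to a subsequence along which \(T_d\to T\) and both conditional variances tend to some \(\omega\le1\). Let \(Z'\) be an independent standard Gaussian. By the central limit theorem, for either value of \(\sigma_0\),
\[
H_d'=H_d+\sqrt{1-\omega}\,Z'\ \Longrightarrow\ \sqrt T\sigma_0+Z.
\]
Using the estimator \(\tanh(\sqrt TH_d')\), we obtain:
\[
\limsup v_d\le\E\bigl(1-\tanh(T+\sqrt TZ)\bigr)^2
=e^{-T/2}\,\E\bigl[e^{-\sqrt TZ}\sech^2(\sqrt TZ)\bigr]=M(T).
\]
Now \eqref{rho} gives \(4\rho\le\sqrt TM(T)\le4\kappa\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}(c)]
Two copies of a fair bit have \(L_{12}=1\). Suppose that \(L=\rho S_d\) with \(\rho>0\) and \(d\ge2\). The square roots of the two conditional laws of \(X_k\) given \(X_0\) are unit vectors in \(\mathbb R^2\). Let \(\alpha_k\in[0,\pi/2]\) be the angle between them. Lemma~\ref{independent} gives:
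\[
L_{0j}=2\sqrt{\PP(X_0=0)\PP(X_0=1)}\;\sin\alpha_j\prod_{k\ne j}\cos\alpha_k.
\]
Choose \(j\) with the smallest angle. Then:
\[
\frac\rho{\sqrt d}\le\alpha_je^{-(d-1)\alpha_j^2/2}\le\frac1{\sqrt{e(d-1)}}.
\]
If \(\rho>e^{-1/2}\), this fails for large \(d\).
\end{proof}

\section{On the MaxCut inequality}\label{packing}

Smirnov applied \eqref{maxcut} with equal weights to prove the correlation rounding conjecture of Allen, O'Donnell, and Zhou~\cite{AO} for signed \(\MTP\) laws. For equal weights, the bound has the right order. Indeed, Theorem~\ref{thm:main}(a) gives \(\sum_{i<j}C_{ij}\le n/8\), and for even \(n\) this is attained by independent pairs of equal fair bits.
\smallskip

For general weights \(w_{ij}=w_{ji}\ge0\), the best possible bound is
\[
\Gamma(w)=\sup\Bigl\{\sum_{i<j}w_{ij}C_{ij}(X):X\in\{0,1\}^n\text{ has an }\MTP\text{ law}\Bigr\}.
\]
A \emph{star packing} is a family of vertex-disjoint stars in \([n]\). If its centers \(i\) have leaf sets \(N_i\), its value is
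\[
\sum_i\Bigl(\sum_{j\in N_i}w_{ij}^2\Bigr)^{1/2}.
\]
Let \(\Star(w)\) be the largest value of a star packing.

\begin{corollary}\label{cor}
For all nonnegative weights,
\[
\kappa\,\Star(w)\le\Gamma(w)\le\sqrt{3/2}\;\Star(w).
\]
\end{corollary}

For example, if \(w\) is the indicator of a star with \(d\) leaves, then \eqref{maxcut} gives the bound \(d\), while \(\Gamma(w)\) has order \(\sqrt d\).

\begin{proof}
Take an optimal packing, and discard its stars of value zero. On each remaining star, set
\[
A_{ij}=A_{ji}=\kappa\,w_{ij}\Bigl(\sum_{k\in N_i}w_{ik}^2\Bigr)^{-1/2}\qquad(j\in N_i),
\]
and let the other entries vanish. Then \(\|A\|\le\kappa\), so Theorem~\ref{thm:main}(b) gives the lower bound.

For the upper bound, let \(C=C(X)\). Theorem~\ref{thm:main}(a) and the Perron--Frobenius theorem, applied to each component, give a positive vector \(u\) with \(4Cu\le u\). Relabel so that \(u_1\ge\dots\ge u_n\). Set:
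\[
y_{ij}=u_j/u_i,\qquad P_{ij}=4C_{ij}y_{ij}.
\]
The row sums of \(P\) are at most \(1\), and
\[
P_{ji}y_{ij}=4C_{ij},\qquad P_{ji}y_{ij}^2=P_{ij}.
\]

Declare each vertex a center independently with probability \(1/2\). Every other vertex \(j\) independently chooses at most one vertex, choosing \(i\) with probability \(P_{ji}\). It joins \(N_i\) if \(i\) is a center and \(i<j\). This produces a random star packing. Let \(B_i=\sum_{k\in N_i}y_{ik}^2\). For \(i<j\) with \(C_{ij}>0\),
\[
\PP(j\in N_i)=\frac{P_{ji}}4,
\qquad
\E[B_i\mid j\in N_i]\le y_{ij}^2+\frac12\sum_kP_{ik}\le\frac32.
\]
By the Cauchy--Schwarz and Jensen inequalities,
\[
\Star(w)\ge\E\sum_i\sum_{j\in N_i}\frac{w_{ij}y_{ij}}{\sqrt{B_i}}
\ge\sqrt{\frac23}\sum_{i<j}w_{ij}y_{ij}\frac{P_{ji}}4
=\sqrt{\frac23}\sum_{i<j}w_{ij}C_{ij}. \qedhere
\]
\end{proof}

\end{document}
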